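# Robust Least Squares Solutions under Box Uncertainty: A Conditionally Optimal Approximation Ratio for Linear Residuals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the min-max problem $\min_x\max_{\|y\|_\infty\le\delta}\|F(x)-Cy\|^2$ for an arbitrary matrix $C$. Its optimal value is NP-hard to approximate within any factor below $\pi/2$. We show that the task of finding a good solution $x$ is governed by a different constant $\kappa$. This constant is defined by an extremal problem for convex bodies in $\mathbb R^3$ and satisfies $1.2<\kappa<1.296$. For linear $F$, a deterministic polynomial-time method finds a solution whose worst-case squared residual is within a factor $\kappa+\epsilon$ of the optimum. If the planted satisfiability conjecture of Feldman, Perkins and Vempala holds, no polynomial-time method guarantees a factor below $\kappa$. For nonlinear $F$ with bounded Jacobian and a small tangential cone constant $\eta$, the method has expected ratio $\kappa+O(\eta+\epsilon)$. For arbitrary $F$, every global minimizer of an explicit semidefinite surrogate has ratio at most $41/30$.

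**Keywords:** min-max optimization; robust least squares; approximate subgradients; semidefinite rounding; complexity.

## 1. Introduction

Given $F:\mathbb R^n\to\mathbb R^m$, $C\in\mathbb R^{m\times r}$ and $\delta>0$, the robust least squares problem with box uncertainty is

$$\min_x\ \varphi(x),\qquad \varphi(x):=\max_{\|y\|_\infty\le\delta}\|F(x)-Cy\|^2, \tag{1.1}$$

where $\|\cdot\|$ is the Euclidean norm. Each column of $C$ is a mode of error whose amplitude is only known to be at most $\delta$. Chen & Kelley (2024) proved that

$$\varphi(x)=\|F(x)\|^2+2\delta\|C^\top F(x)\|_1+\delta^2\|C\|_F^2 \tag{1.2}$$

when the columns of $C$ are orthogonal. They treat other matrices by rotating the coordinates of $y$, which replaces the box by a different one. We keep the given box and make no assumption on $C$.

The difficulty of evaluating $\varphi$ is well understood. A semidefinite bound of the kind introduced by El Ghaoui & Lebret (1997) is within a factor $\pi/2$ of $\varphi$ (Nesterov, 1998). Every smaller factor is NP-hard, even for $F=0$ (Briët et al., 2017, Theorem 1.3). Zhou & Chen (2025) use Nesterov's factor to compute approximate minimax points for binary uncertain data.

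In applications one needs the vector $x$ more than the number $\varphi(x)$. We call $x$ a **$\rho$-approximate robust solution** if $\varphi(x)\le\rho\inf\varphi$. Minimizing the semidefinite bound gives $\rho=\pi/2$. For linear residuals $F(x)=Ax-b$, the ordinary least squares solution already gives $\rho=4/3$, by the bounds for central projection estimators of Garulli et al. (1999, 2000). To our knowledge, no polynomial-time method has been shown to improve on this guarantee, which is obtained by ignoring the uncertainty.

We ask for the smallest $\rho$ attainable in polynomial time. Our contributions are as follows.

- We define a constant $\kappa$ and prove $1.2<\kappa<1.296$ (Theorem 2.2). For every $C$, a subgradient of the inner value function with relative error $1-1/\kappa+\epsilon$ can be computed in polynomial time (Theorem 3.2).
- For linear $F$, we find a $(\kappa+\epsilon)$-approximate robust solution in time polynomial in the input size and $1/\epsilon$ (Theorem 4.2). Under a conjecture of Feldman et al. (2018), no ratio below $\kappa$ is attainable in polynomial time (Theorem 5.2).
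- For nonlinear $F$ with bounded Jacobian and a small tangential cone constant $\eta$, we obtain the expected ratio $\kappa+O(\eta+\epsilon)$ (Theorem 4.1). For arbitrary $F$, we extend (1.2) to a computable surrogate whose global minimizers have ratio at most $41/30$ (Theorem 4.3).

The main device is a rounding of a semidefinite solution that also uses the unknown worst-case perturbation. This rounding cannot be executed. However, it yields a lower bound that is an explicit quadratic polynomial in the unknown perturbation, and this polynomial can serve as a cutting plane.

Several ingredients come from earlier work. Gaussian rounding with prescribed means appears in Raghavendra & Tan (2012), and rounding as a separation procedure appears in Carr & Vempala (2002). We combine cuts by the online gradient method of Zinkevich (2003). Raghavendra & Steurer (2009) matched an algorithm and a conditional lower bound at the Grothendieck constant without knowing its value. Our lower bound uses the contrast between two-point and Gaussian directions from Guruswami et al. (2016) and Briët et al. (2017), together with the Hadamard predicate (see Chan, 2016).

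### 1.1 Important concepts

Replacing $C$ by $-\delta C$, we write from now on

$$\varphi(x)=V(F(x)),\qquad V(u):=\max_{y\in[-1,1]^r}\|u+Cy\|^2 .$$

The function $V$ is convex, and the maximum is attained in $\{\pm1\}^r$. Averaging over signs and the Cauchy–Schwarz inequality give

$$V(u)\ge\|u\|^2+V(0),\qquad R\le V(u)\le(r+1)R,\quad\text{where } R:=\|u\|^2+\|C\|_F^2. \tag{1.3}$$

For $\theta\in[0,1]$, a vector $g$ is a **$\theta$-subgradient** of $V$ at $u$ if

$$V(u+d)\ge\theta V(u)+g^\top d\qquad\text{for all } d\in\mathbb R^m .$$

A **scalar model** consists of $u_0\in\mathbb R$ and finitely many triples $(a_i,s_i,\mu_i)\in\mathbb R\times\mathbb R\times[-1,1]$. Put $\sigma_i=(1-\mu_i^2)^{1/2}$. Let $\xi_i$ be a random sign with mean $\mu_i$, and let $\zeta_i=(\xi_i-\mu_i)/\sigma_i$, with $\zeta_i=0$ if $\sigma_i=0$. Let $G$ be an independent standard Gaussian variable.

A **rule** is a family $f=(f_i)$ of measurable functions $f_i:\{\pm1\}\times\mathbb R\to[-1,1]$. Writing $f_i$ for $f_i(\xi_i,G)$, we associate with it the point

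$$z(f)=(z_0,z_1,z_2)=\Big(\sum_i a_i\,\mathbb E f_i,\ \sum_i s_i\,\mathbb E[\zeta_if_i],\ \sum_i s_i\,\mathbb E[Gf_i]\Big).$$

These points form a compact convex set $K\subset\mathbb R^3$ with support function

$$h(w)=\sum_i\mathbb E\,\big|a_iw_0+s_i(w_1\zeta_i+w_2G)\big|. \tag{1.4}$$

The value $h(w)$ is attained by letting $f_i$ be the sign of the expression inside the absolute value. With $\bar a=\sum_i a_i\mu_i$ and $\bar s=\sum_i s_i\sigma_i$, define

$$B=(u_0+\bar a)^2+\bar s^2,\qquad T=\min_{t\in\mathbb R}\max_{z\in K}\|z+(u_0,t,0)\|^2 .$$

Equivalently,

$$\sqrt T=\min_t\max_{\|w\|\le1}\{u_0w_0+tw_1+h(w)\}. \tag{1.5}$$

The constant of this paper is

$$\kappa:=\sup\{B/T:\ \text{scalar models with } T>0\}. \tag{1.6}$$

If $T=0$, then $u_0$ and all $a_i,s_i$ vanish. Thus $B\le\kappa T$ in every scalar model.

### 1.2 Example

Let $F(x)=(1,x)^\top$ and $C=(1,\sqrt2)^\top$. Then

$$\varphi(x)=\max\{4+(x+\sqrt2)^2,\ (x-\sqrt2)^2\}.$$

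The least squares solution $x=0$ has value $6$, and the robust solution $x=-1/\sqrt2$ has value $9/2$. Hence the bound $4/3$ for least squares is attained. The robust solution gains by moving against the worst perturbation.

In high dimension, the direction of that perturbation may be hard to find. A scalar model describes this situation. Its three coordinates stand for a known direction, a hidden direction, and a large space of Gaussian directions that conceals the hidden one. A method that misses the hidden direction pays at least $B$. A method that knows it can move by $t$ along it and pay $T$. We make this interpretation precise in §5.

In §2 we estimate $\kappa$. In §3 we compute approximate subgradients of $V$, and in §4 we use them to solve (1.1). In §5 we prove the lower bounds. No complexity assumption is used before §5.

## 2. The constant $\kappa$

For $p\in[-1,1]$, let $J(p)$ be the maximum of $\mathbb E[Gf(G)]$ over measurable $f:\mathbb R\to[-1,1]$ with $\mathbb Ef(G)=p$.

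**Lemma 2.1.**

(i) $J(p)\le0.8\sqrt{1-p^2}$.

(ii) For each $\mu\in[-1,1]$ there is $f_\mu:\mathbb R\to[-1,1]$ with $\mathbb Ef_\mu(G)=0.86\mu$ and $\mathbb E[Gf_\mu(G)]=\sqrt{0.6(1-\mu^2)}$.

*Proof.* Clearly $J(\pm1)=0$. For $|p|<1$, write $p=2\Phi(\tau)-1$, where $\Phi$ is the Gaussian distribution function. The function $\operatorname{sign}(G+\tau)$ has mean $p$ and maximizes $\mathbb E[(G+\tau)f]$. Hence $J(p)=\sqrt{2/\pi}\,e^{-\tau^2/2}$.

The square $[-|\tau|,|\tau|]^2$ lies in the disc of radius $\sqrt2|\tau|$. Comparing their Gaussian measures gives $p^2\le1-e^{-\tau^2}$. This proves (i), since $\sqrt{2/\pi}<0.8$.

Next, $d\tau/dp=1/J$ and $J'=-\tau$, so $(J^2)''=2\tau^2-2$. Since $|p|\le\sqrt{2/\pi}\,|\tau|$, we have $(J^2)''\ge\pi p^2-2$. Integrating twice from $0$ gives

$$J(p)^2\ge\frac2\pi-p^2+\frac\pi{12}p^4 .$$

Consequently,

$$J(0.86\mu)^2-0.6(1-\mu^2)\ge0.0366-0.1396\mu^2+0.1432\mu^4>0,$$

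because $0.1396^2<4\cdot0.0366\cdot0.1432$. A convex combination of the maximizing function and the constant $0.86\mu$ gives (ii). ∎

**Theorem 2.2.** $1.2<\kappa<1.296$.

*Proof.* In any scalar model, the rules $f_i=\xi_i$, $f_i=-\xi_i$ and $f_i=f_{\mu_i}(G)$ give the points

$$(\bar a,\bar s,0),\qquad(-\bar a,-\bar s,0),\qquad(0.86\,\bar a,\,0,\,\sqrt{0.6}\,\bar s).$$

Choose $z$ among them with probabilities $0.43$, $0.17$ and $0.40$. For every $t$,

$$\mathbb E[(z_1+t)^2+z_2^2]\ge(0.6-0.26^2+0.24)\,\bar s^2=0.7724\,\bar s^2 .$$

We also have $u_0+z_0=(u_0+\bar a)-\vartheta\bar a$, where $\vartheta$ takes the values $0$, $2$ and $0.14$. Here $\mathbb E\vartheta=0.396$ and $\mathbb E\vartheta^2=0.68784$. Minimizing over the coefficient of $\vartheta$ gives

$$\mathbb E(u_0+z_0)^2\ge\Big(1-\frac{0.396^2}{0.68784}\Big)(u_0+\bar a)^2\ge0.772\,(u_0+\bar a)^2 .$$

Hence $T\ge0.772B$, and $\kappa\le1/0.772<1.296$.

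For the lower bound, take the single triple $(a,s,\mu)=(1/\sqrt2,\,1,\,0.6)$ and $u_0=0.32/\sqrt2$. Then $B=1.0632$. Given a rule, put $p=\mathbb Ef(1,G)$ and $p'=\mathbb Ef(-1,G)$. Then $z_0=(0.8p+0.2p')/\sqrt2$ and $z_1=0.4(p-p')$. Expanding the squares gives

$$(u_0+z_0)^2+(z_1-0.12)^2=0.8856-0.48(1-p^2)-0.18(1-p'^2)-0.16(1-p)(1-p').$$

Since $0.64^2/0.48+0.16^2/0.18<1$, Lemma 2.1(i) and the Cauchy–Schwarz inequality give

$$z_2^2\le\Big(0.64\sqrt{1-p^2}+0.16\sqrt{1-p'^2}\Big)^2\le0.48(1-p^2)+0.18(1-p'^2).$$

Thus $T\le0.8856$ and $B/T>1.2$. ∎

## 3. The value function

Fix $u\in\mathbb R^m$. Let $c_1,\dots,c_r$ be the columns of $C$, and put $P(y)=\|u+Cy\|^2$.

Let $\mathcal E$ be the set of positive semidefinite matrices $Y=(Y_{ij})_{i,j=0}^r$ with unit diagonal. We identify $Y$ with the vector of its entries above the diagonal. Each $Y\in\mathcal E$ is the Gram matrix of vectors $(1,0)$ and $(\mu_i,\sigma_iv_i)$, $1\le i\le r$. Here $\mu_i=Y_{0i}$, $\sigma_i=(1-\mu_i^2)^{1/2}$, and $v_i\in\mathbb R^r$ is a unit vector. With $\gamma\sim N(0,I_r)$, define

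$$\tilde y_i=\mu_i+\sigma_iv_i^\top\gamma .$$

Then $\mathbb E\tilde y_i=Y_{0i}$ and $\mathbb E\tilde y_i\tilde y_j=Y_{ij}$.

For a polynomial $D$ of degree at most two, put $D[Y]=\mathbb ED(\tilde y)$. This is an affine function of $Y$. It equals $D(y)$ when $Y=(1,y)(1,y)^\top$ with $y\in\{\pm1\}^r$. Its gradient $\nabla_YD$ consists of the coefficients of $y_i$ and $y_iy_j$, $i<j$, in $D$. Parseval's identity on the cube therefore gives

$$\|\nabla_YD\|\le\max_{y\in\{\pm1\}^r}|D(y)|. \tag{3.1}$$

### 3.1 Cuts from rounding

**Lemma 3.1.** Given $Y\in\mathcal E$ and $\epsilon\in(0,1)$, one can compute in time polynomial in the input size and $1/\epsilon$ a vector $g$ and a quadratic polynomial $Q$ such that:

(i) $V(u+d)\ge Q(y)+g^\top d$ for all $d\in\mathbb R^m$ and $y\in\{\pm1\}^r$;

(ii) $Q[Y]\ge(1-\epsilon)P[Y]/\kappa$;

(iii) $\|g\|^2\le4V(u)$, and $-3V(u)\le Q(y)\le V(u)$ on $\{\pm1\}^r$.

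*Proof.* **Step 1: a scalar model.** Put $W=\sum_i\sigma_ic_iv_i^\top$. Then $P[Y]=\|u+C\mu\|^2+\|W\|_F^2$. Choose a unit vector $e$ and a matrix $H$ with $\|H\|_F=1$ such that

$$e^\top(u+C\mu)=\|u+C\mu\|,\qquad\operatorname{tr}(H^\top W)=\|W\|_F .$$

Consider the scalar model with these $\mu_i$ and

$$u_0=e^\top u,\qquad a_i=e^\top c_i,\qquad s_i=c_i^\top Hv_i .$$

It has $\bar s=\|W\|_F$ and $B=P[Y]$. The random vector $H\gamma$ has mean zero and $\mathbb E\|H\gamma\|^2=1$. By Bessel's inequality, every square-integrable random vector $X$ satisfies

$$\mathbb E\|X\|^2\ge\|\mathbb EX\|^2+\big(\mathbb E[X^\top H\gamma]\big)^2. \tag{3.2}$$

**Step 2: the inequality given by one rule.** For a rule $f$, let $M_i,L_i:\mathbb R\to\mathbb R$ be the affine functions with

$$M_i(\pm1)=\mathbb Ef_i(\pm1,G),\qquad L_i(\pm1)=\mathbb E[Gf_i(\pm1,G)].$$

Define the affine maps

$$p_f(y)=u+\sum_iM_i(y_i)c_i,\qquad\ell_f(y)=\sum_is_iL_i(y_i).$$

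Fix $y\in\{\pm1\}^r$, and put $y_i'=f_i(y_i,v_i^\top\gamma)$. Then $y'\in[-1,1]^r$, $\mathbb Ey_i'=M_i(y_i)$ and $\mathbb E[y_i'\gamma]=L_i(y_i)v_i$. Applying (3.2) to $X=u+d+Cy'$ gives

$$V(u+d)\ge\|d+p_f(y)\|^2+\ell_f(y)^2. \tag{3.3}$$

We also evaluate these maps at $\tilde y$. Because $M_i$ and $L_i$ are affine,

$$M_i(\tilde y_i)=\mathbb Ef_i+\mathbb E[\zeta_if_i]\,v_i^\top\gamma,\qquad\mathbb EL_i(\tilde y_i)=\mathbb E[Gf_i].$$

Hence, with $z=z(f)$,

$$\mathbb E[e^\top p_f(\tilde y)]=u_0+z_0,\qquad\mathbb E[p_f(\tilde y)^\top H\gamma]=z_1,\qquad\mathbb E\ell_f(\tilde y)=z_2. \tag{3.4}$$

**Step 3: choosing two rules.** Take $O(1/\epsilon)$ unit vectors $w^j\in\mathbb R^3$ such that every unit vector has inner product at least $\sqrt{1-\epsilon}$ with one of them. Let $z^j$ be the point of the sign rule attaining $h(w^j)$. For $z\in K$ and $o\in\mathbb R^3$, a suitable $j$ satisfies

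$$\|z^j+o\|\ge(w^j)^\top(z^j+o)\ge(w^j)^\top(z+o)\ge\sqrt{1-\epsilon}\,\|z+o\|.$$

Therefore $\min_t\max_j\|z^j+(u_0,t,0)\|^2\ge(1-\epsilon)T$.

At the minimizer of this maximum of parabolas, zero is a convex combination of the derivatives of at most two active parabolas. We thus obtain rules $f,f'$, with points $z,z'$, and weights $\lambda,\lambda'\ge0$ with $\lambda+\lambda'=1$, such that

$$\min_t\big\{\lambda\|z+(u_0,t,0)\|^2+\lambda'\|z'+(u_0,t,0)\|^2\big\}\ge(1-\epsilon)T. \tag{3.5}$$

**Step 4: the cut.** Put $\nu=u_0+\lambda z_0+\lambda'z_0'$ and $\bar p=\lambda p_f+\lambda'p_{f'}$. Define

$$g=2\nu e,\qquad Q=g^\top\bar p-\tfrac14\|g\|^2+\lambda\lambda'\|p_f-p_{f'}\|^2+\lambda\ell_f^2+\lambda'\ell_{f'}^2 .$$

Average (3.3) over the two rules, and use

$$\lambda\|d+p_f\|^2+\lambda'\|d+p_{f'}\|^2=\|d+\bar p\|^2+\lambda\lambda'\|p_f-p_{f'}\|^2$$

together with $\|d+\bar p\|^2\ge g^\top(d+\bar p)-\frac14\|g\|^2$. This gives (i).

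By (3.2), (3.4) and Jensen's inequality,

$$Q[Y]\ge\nu^2+\lambda\lambda'\big[(z_0-z_0')^2+(z_1-z_1')^2\big]+\lambda z_2^2+\lambda'z_2'^2 .$$

The right side equals the minimum in (3.5). Since $T\ge B/\kappa=P[Y]/\kappa$, we obtain (ii).

Finally, $\bar p(y)\in u+C[-1,1]^r$ for all $y\in[-1,1]^r$, and $\nu=e^\top\bar p(\mu)$. So $|\nu|$ and $\|\bar p(y)\|$ are at most $\sqrt{V(u)}$. This gives the bound on $g$ and the lower bound on $Q$ in (iii). The upper bound is (i) with $d=0$. ∎

### 3.2 Approximate subgradients

The following method does not need the value of $\kappa$.

**Algorithm 1.** The input is $u$, $C$ and $\epsilon\in(0,1/4)$. Let $R$ be as in (1.3). If $R=0$, return $g=0$. Otherwise set

$$Y_1=I,\qquad\tau=\frac{\epsilon}{16(r+1)R},\qquad N=\Big\lceil\frac{16(r+1)^3}{\epsilon^2}\Big\rceil .$$

For $k=1,\dots,N$:

1. Apply Lemma 3.1 to $Y_k$ to obtain $g_k$ and $Q_k$.
2. Let $\theta_k$ be the largest number in $[0,1]$ with $\theta_kP[Y_k]\le Q_k[Y_k]$, and put $D_k=\theta_kP-Q_k$.
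3. Set $Y_{k+1}=\operatorname{Proj}_{\mathcal E}(Y_k+\tau\nabla_YD_k)$.

Return $g=N^{-1}\sum_kg_k$.

**Theorem 3.2.** For every $C$ and $u$, Algorithm 1 returns a $(1/\kappa-2\epsilon)$-subgradient $g$ of $V$ at $u$, with $\|g\|^2\le4V(u)$. Its running time is polynomial in the input size and $1/\epsilon$.

*Proof.* The case $R=0$ is immediate. Otherwise choose $y^*\in\{\pm1\}^r$ with $P(y^*)=V(u)$, and let $Y^*=(1,y^*)(1,y^*)^\top$. By Lemma 3.1 and (3.1),

$$\theta_k\ge(1-\epsilon)/\kappa,\qquad D_k[Y_k]\le0,\qquad\|\nabla_YD_k\|\le4V(u).$$

Since the projection is nonexpansive,

$$\|Y_{k+1}-Y^*\|^2\le\|Y_k-Y^*\|^2-2\tau D_k(y^*)+16\tau^2V(u)^2 .$$

We sum over $k$, and use $\|Y_1-Y^*\|^2\le r^2$ and (1.3). This gives

$$\frac1N\sum_kD_k(y^*)\le\frac{r^2}{2\tau N}+8\tau V(u)^2\le\epsilon V(u).$$

Hence

$$\frac1N\sum_kQ_k(y^*)\ge\Big(\frac{1-\epsilon}\kappa-\epsilon\Big)V(u)\ge\Big(\frac1\kappa-2\epsilon\Big)V(u).$$

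Averaging Lemma 3.1(i) at $y=y^*$ proves the subgradient inequality. The bound on $\|g\|$ follows from Lemma 3.1(iii). ∎

**Remark 3.3.** We have described the method in exact arithmetic. Its nonrational operations are square roots, the Gaussian density and distribution function, and the projection onto $\mathcal E$. Each can be approximated in time polynomial in the number of digits (see Grötschel et al., 1988, for the projection). The derivation of Lemma 3.1(i) is valid for arbitrary rules, weights and vectors $g$. The remaining inequalities are needed only up to $O(\epsilon V(u))$. Thus polynomially many digits suffice.

## 4. Methods and complexity for problem (1.1)

### 4.1 Nonlinear residuals with a tangential cone condition

Let $X\subseteq\mathbb R^n$ be closed and convex. Suppose that $F$ is differentiable and that, for all $x,x'\in X$,

$$\|F'(x)\|\le L,\qquad\|F(x')-F(x)-F'(x)(x'-x)\|\le\eta\|F(x')-F(x)\|. \tag{4.1}$$

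The second inequality is the tangential cone condition used for nonlinear ill-posed equations (Hanke et al., 1995). Starting from $x_1\in X$, we iterate

$$x_{k+1}=\operatorname{Proj}_X\big(x_k-\epsilon L^{-2}F'(x_k)^\top g_k\big), \tag{4.2}$$

where $g_k$ is now the output of Algorithm 1 at $u=F(x_k)$.

**Theorem 4.1.** Suppose that (4.1) holds, $3\eta+4\epsilon<1/\kappa$, and $x^*$ minimizes $\varphi$ on $X$. If $N\epsilon^2\varphi(x^*)\ge L^2\|x_1-x^*\|^2$, then

$$\frac1N\sum_{k=1}^N\varphi(x_k)\le\frac{1+\eta+\epsilon/2}{1/\kappa-3\eta-4\epsilon}\,\varphi(x^*).$$

Thus, for small $\eta$ and $\epsilon$, a uniformly chosen iterate has expected ratio at most $\kappa+O(\eta+\epsilon)$ on $X$, after $N$ evaluations of $F$ and $F'$.

*Proof.* Write $\varphi_k=\varphi(x_k)$, $\varphi^*=\varphi(x^*)$ and $\theta=1/\kappa-2\epsilon$. By Theorem 3.2, (4.1) and $\|F(x)\|^2\le\varphi(x)$,

$$\begin{aligned}
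g_k^\top F'(x_k)(x^*-x_k)&\le\varphi^*-\theta\varphi_k+2\eta\sqrt{\varphi_k}\big(\sqrt{\varphi_k}+\sqrt{\varphi^*}\big)\\
&\le(1+\eta)\varphi^*-(\theta-3\eta)\varphi_k .
\end{aligned}$$

Using (4.2) and $\|g_k\|^2\le4\varphi_k$, we obtain

$$\frac{L^2}{2\epsilon}\big(\|x_{k+1}-x^*\|^2-\|x_k-x^*\|^2\big)\le(1+\eta)\varphi^*-(\theta-3\eta-2\epsilon)\varphi_k .$$

Summing over $k$ proves the claim. ∎

### 4.2 Linear residuals

**Theorem 4.2.** Let $F(x)=Ax-b$, and let $C$ be arbitrary. A $(\kappa+\epsilon)$-approximate robust solution of (1.1) can be computed deterministically in time polynomial in the input size and $1/\epsilon$.

*Proof.* We may assume $A\neq0$. After reparametrizing its range, we may also assume that $A$ has orthonormal columns. Then (4.1) holds on $\mathbb R^n$ with $L=1$ and $\eta=0$, and $\varphi$ has a minimizer $x^*$.

Let $x_1$ be the least squares solution. Since $F(x_1)$ is orthogonal to the range of $A$,

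$$\|x_1-x^*\|^2\le\|F(x^*)\|^2\le\varphi(x^*).$$

So Theorem 4.1 applies for small $\epsilon$ with $N=\lceil\epsilon^{-2}\rceil$. By convexity, the mean of the iterates has ratio at most $(1+\epsilon/2)/(1/\kappa-4\epsilon)=\kappa+O(\epsilon)$. Rescaling $\epsilon$ completes the proof. ∎

### 4.3 Arbitrary residuals

Without a condition on $F$, even ordinary least squares is a global optimization problem. We can still remove the intractable inner maximization. Define

$$\Psi(u)=\|u\|^2+\max_{Y\in\mathcal E}\ \mathbb E\big[2u^\top C\tilde y+0.55\|C\tilde y\|^2\big].$$

This convex function is evaluated by one semidefinite program. The usual semidefinite bound has $1$ in place of $0.55$. If the columns of $C$ are orthogonal, then $\Psi(F(x))$ equals (1.2) up to an additive constant.

**Theorem 4.3.** For every $C$ and $u$,

$$V(u)\le\Psi(u)+0.45\,V(0)\le\tfrac{41}{30}V(u).$$

Consequently, for any $F$, every global minimizer of $\Psi\circ F$ is a $\frac{41}{30}$-approximate robust solution.

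*Proof.* For the first inequality, take $Y=(1,y^*)(1,y^*)^\top$ with $P(y^*)=V(u)$, and use $\|Cy^*\|^2\le V(0)$.

For the second, let $Y$ attain the maximum. Put $p=C\mu$, and let $W$ be as in Lemma 3.1. Then

$$\Psi(u)=\|u\|^2+2u^\top p+0.55(\|p\|^2+\|W\|_F^2).$$

Inequality (3.3) for the rule $f_i=f_{\mu_i}(G)$ gives $V(u)\ge\|u+0.86p\|^2+0.6\|W\|_F^2$. Multiply this by $11/12$ and add $0.45$ times the first inequality in (1.3). We obtain

$$\tfrac{41}{30}V(u)-\Psi(u)-0.45V(0)\ge\tfrac{11}{30}\|u\|^2-2\cdot\tfrac{127}{600}\,u^\top p+\tfrac{3839}{30000}\|p\|^2 .$$

The right side is nonnegative, because $(127/600)^2<\frac{11}{30}\cdot\frac{3839}{30000}$. The last assertion follows since the unknown number $V(0)$ does not depend on $x$. ∎

## 5. Lower bounds for polynomial-time methods

### 5.1 The conjecture and the theorem

A **$k$-clause** is an ordered list of distinct indices $j_1,\dots,j_k\in\{1,\dots,n\}$, together with signs $b_1,\dots,b_k$. In a **uniform** clause, the indices and signs are chosen uniformly.

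Fix a distribution $\mathcal Q$ on $\{\pm1\}^k$, a noise rate $\alpha\in(0,1)$ and a vector $x^\circ\in\{\pm1\}^n$. A **planted** clause is uniform with probability $\alpha$. Otherwise it is *clean*: its indices are uniform, and $(b_1x^\circ_{j_1},\dots,b_kx^\circ_{j_k})$ is drawn independently from $\mathcal Q$.

**Assumption 5.1.** Let $k$, $\alpha$ and $\mathcal Q$ be fixed, where the coordinates of $\mathcal Q$ are uniform and pairwise independent. No randomized polynomial-time algorithm can use $O(n)$ independent clauses to decide whether they are uniform or planted, with success probability at least $2/3$ in the uniform case and for every unknown $x^\circ$.

This follows from Conjecture 1.5 of Feldman et al. (2018), which asserts that $\tilde\Omega(n^{3/2})$ clauses are needed. That paper proves corresponding lower bounds for statistical query algorithms. Kothari et al. (2017) prove sum-of-squares lower bounds for the associated refutation problem. The assumption is not known to follow from $\mathrm P\ne\mathrm{NP}$.

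**Theorem 5.2.** Let Assumption 5.1 hold, and let $1\le\rho<\kappa$. No randomized polynomial-time algorithm finds a $\rho$-approximate robust solution with probability at least $1/2$ on every instance of (1.1) with linear $F$. This remains true for residuals of the form $F(x)=(u_0,x)\in\mathbb R^{n+1}$.

We prove the theorem by realizing an arbitrary scalar model with planted clauses. Each clause will produce one sparse column of $C$. The difficulty is to bound every direction orthogonal to $x^\circ$ by a Gaussian, including sparse directions for which the central limit theorem fails. We overcome this by using coefficients at many different scales.

### 5.2 Realizing a scalar model

**Lemma 5.3.** Let $X_1,\dots,X_k$ be independent and centered, with $\sum_j\mathbb EX_j^2\le w^2$. Put $\Lambda=\sum_j\mathbb E\min(|X_j|,|X_j|^3)$. For every $a\in\mathbb R$,

$$\mathbb E\Big|a+\sum_jX_j\Big|\le\mathbb E|a+wG|+2\Lambda+3\Lambda^{1/3}.$$

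*Proof.* We use Lindeberg's replacement argument, and may assume $\Lambda>0$. Let $X_j'$ be $X_j\mathbf 1_{|X_j|\le1}$ minus its mean. Then

$$\sum_j\mathbb E|X_j-X_j'|\le2\Lambda,\qquad\sum_j\mathbb E|X_j'|^3\le8\Lambda,\qquad\sum_j\operatorname{Var}X_j'\le w^2 .$$

The function $\psi(t)=\sqrt{t^2+\lambda^2}$ satisfies $|t|\le\psi(t)\le|t|+\lambda$ and $|\psi'''|\le\lambda^{-2}$.

Replace the $X_j'$ one at a time by independent centered Gaussians of the same variance. Their third absolute moments are at most $2\mathbb E|X_j'|^3$. By Taylor's theorem, $\mathbb E\psi(a+\sum_jX_j')$ changes by at most $4\Lambda/\lambda^2$ in total. Increasing the Gaussian variance to $w^2$ does not decrease the expected absolute value. Taking $\lambda=2\Lambda^{1/3}$ proves the claim. ∎

For $\omega\in\{\pm1\}^M$ and $S\subseteq\{1,\dots,M\}$, write $\omega_S=\prod_{j\in S}\omega_j$.

**Lemma 5.4.** Let $|\mu|<1$, with $(1+\mu)/2$ a multiple of $2^{-d}$. Let $M=d(2L+1)$ for an integer $L\ge1$. There are functions $\xi^l:\{\pm1\}^M\to\{\pm1\}$, $1\le l\le L$, of mean $\mu$, whose expansions

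$$\frac{\xi^l(\omega)-\mu}{\sqrt{1-\mu^2}}=\sum_{S\ne\emptyset}\beta_S^l\,\omega_S$$

satisfy $\sum_S(\beta^l_S)^2=1$ and, for every $\tau\in\mathbb R$,

$$\frac1L\sum_{l=1}^L\sum_S\min\big(|\beta_S^l\tau|,|\beta_S^l\tau|^3\big)\le\frac{4\tau^2}L. \tag{5.1}$$

*Proof.* Choose $\xi:\{\pm1\}^d\to\{\pm1\}$ of mean $\mu$. Let $\hat\zeta_U$, for $\emptyset\ne U\subseteq\{1,\dots,d\}$, be the Fourier coefficients of $(\xi-\mu)/\sqrt{1-\mu^2}$. Their squares sum to one.

Index the coordinates of $\omega$ by $(p,j)$, with $1\le p\le d$ and $0\le j\le2L$. Put

$$\varepsilon_p^l=\omega_{p,0}\prod_{j=1}^l\frac{1+\omega_{p,2j-1}+\omega_{p,2j}-\omega_{p,2j-1}\omega_{p,2j}}2 .$$

Each factor is a sign. For uniform $\omega$, the variables $\varepsilon_1^l,\dots,\varepsilon_d^l$ are therefore independent uniform signs. Define $\xi^l=\xi(\varepsilon_1^l,\dots,\varepsilon_d^l)$.

The product $\prod_{p\in U}\varepsilon_p^l$ expands into $4^{l|U|}$ distinct monomials with coefficients $\pm2^{-l|U|}$. These monomials contain $\omega_{p,0}$ exactly when $p\in U$, so different sets $U$ give different monomials. For $\tau\ne0$, the inner sum in (5.1) is thus

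$$\tau^2\sum_{U:\hat\zeta_U\ne0}\hat\zeta_U^2\min(t_{l,U},\,t_{l,U}^{-1}),\qquad t_{l,U}=2^{-l|U|}|\hat\zeta_U\tau| .$$

For each $U$, summing two geometric series gives $\sum_l\min(t_{l,U},t_{l,U}^{-1})\le4$. ∎

Let $\mathcal Q_M$ be the law of $(\omega_S)_{S\ne\emptyset}$ for uniform $\omega\in\{\pm1\}^M$. Its $2^M-1$ coordinates are uniform and pairwise independent. We index the positions of a clause by the nonempty sets $S$. A clean clause then satisfies $b_S=x^\circ_{j_S}\omega_S$.

**Proposition 5.5.** Fix $\epsilon>0$ and a scalar model in which all $\mu_i$ are dyadic rationals in $(-1,1)$. There are constants $M,\alpha,\Delta$ and a randomized polynomial-time map from $r=\Delta n$ clauses to a matrix $C\in\mathbb R^{(n+1)\times r}$ with the following property.

Suppose that the clauses are planted with $\mathcal Q_M$, $\alpha$ and any $x^\circ$. Put $e=x^\circ/\sqrt n$ and $F(x)=(u_0,x)$. For all large $n$, with probability at least $1/2$,

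$$\min_x\sqrt{\varphi(x)}\le\sqrt T+\epsilon \tag{5.2}$$

and

$$\sqrt{\varphi(x)}\ge\sqrt{(u_0+\bar a)^2+\|x+\bar se\|^2}-\epsilon\qquad\text{for all } x. \tag{5.3}$$

*Proof.* Let the model have $q$ triples, and put $\Gamma=\sum_i(|a_i|+|s_i|)$. Apply Lemma 5.4 to each $\mu_i$ with common $d$ and $L$. We choose $L$, $\alpha$ and $\Delta$ at the end.

For each clause, choose $i\in\{1,\dots,q\}$ and $l\in\{1,\dots,L\}$ uniformly and independently. Let $\xi(\omega)$ and $\beta_S$ be the function and coefficients for this pair, and put $\zeta(\omega)=\sum_S\beta_S\omega_S$. With $\mathbf e_j$ denoting the coordinate vectors, the clause contributes the column

$$c=\frac qr\,(a_i,\ s_iZ),\qquad Z=\sqrt n\sum_S\beta_Sb_S\mathbf e_{j_S}.$$

The columns are independent and identically distributed. Since $\|Z\|^2=n$,

$$r\,\mathbb E\|c\|^2\le q\Gamma^2/\Delta. \tag{5.4}$$

**The upper bound.** Write a vector in the unit ball of $\mathbb R^{n+1}$ as $w=(w_0,\,w_1e+w')$ with $w'\perp e$. Put $w_2=\|w'\|$ and $\tau_j=\sqrt n\,x_j^\circ w_j'$. For a uniform index $j$, we have $\mathbb E\tau_j=0$ and $\mathbb E\tau_j^2=w_2^2$. For a clean clause,

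$$Z^\top(w_1e+w')=w_1\zeta(\omega)+\sum_S\beta_S\omega_S\tau_{j_S}.$$

Suppose first that the indices $j_S$ are independent. Given $i$, $l$ and $\omega$, apply Lemma 5.3 to the last sum. The quantity $\Lambda$ does not depend on $\omega$, and its average over $l$ is at most $4/L$ by (5.1). Moreover, $\zeta(\omega)$ has the law of $\zeta_i$. By concavity of $\Lambda^{1/3}$, for each $i$,

$$\mathbb E\big|a_iw_0+s_iZ^\top(w_1e+w')\big|\le\mathbb E\big|a_iw_0+s_i(w_1\zeta_i+w_2G)\big|+|s_i|\,\epsilon_L,$$

where $\epsilon_L=8/L+3(4/L)^{1/3}$.

Conditioning on distinct indices multiplies this bound by at most $1+O(1/n)$. For a uniform clause, the left side is at most $|a_i|+|s_i|$, since $\mathbb EZZ^\top=I$. Hence, uniformly in $w$,

$$\mathbb E\|C^\top w\|_1\le h(w_0,w_1,w_2)+\Gamma(\alpha+\epsilon_L)+O(1/n). \tag{5.5}$$

We now use the symmetrization and contraction inequalities (Ledoux & Talagrand, 1991, Lemma 6.3 and Theorem 4.12). With independent uniform signs $\varepsilon_j$, they give

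$$\mathbb E\sup_{\|w\|\le1}\Big|\|C^\top w\|_1-\mathbb E\|C^\top w\|_1\Big|\le4\,\mathbb E\Big\|\sum_j\varepsilon_jc_j\Big\|\le4\Gamma\sqrt{q/\Delta},$$

where the last step uses (5.4). By Markov's inequality, the supremum is at most $16\Gamma\sqrt{q/\Delta}$ with probability at least $3/4$.

Let $t$ attain the minimum in (1.5). On this event, (5.5) gives

$$\begin{aligned}
\sqrt{\varphi(te)}&=\max_{\|w\|\le1}\{u_0w_0+tw_1+\|C^\top w\|_1\}\\
&\le\sqrt T+\Gamma\big(\alpha+\epsilon_L+16\sqrt{q/\Delta}\big)+O(1/n).
\end{aligned}$$

**The lower bound.** Define $y\in[-1,1]^r$ by giving each clean clause the value $\xi(\omega)$ and each other clause the value $0$. For a clean clause,

$$\mathbb E[Z\mid i,l,\omega]=\zeta(\omega)e,\qquad\mathbb E[\xi\mid i]=\mu_i,\qquad\mathbb E[\xi\zeta\mid i]=\sigma_i .$$

Thus $\mathbb E[Cy]=(1-\alpha)(\bar a,\bar se)$. By (5.4) and Chebyshev's inequality, with probability at least $3/4$,

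$$\|Cy-(\bar a,\bar se)\|\le\Gamma\big(\alpha+2\sqrt{q/\Delta}\big).$$

We combine this with $\sqrt{\varphi(x)}\ge\|(u_0,x)+Cy\|$.

Choosing $L$ and $\Delta$ large and $\alpha$ small makes both errors less than $\epsilon/2$. The remaining slack allows the data to be rounded to rationals of polynomial length. ∎

### 5.3 Proof of Theorem 5.2

Suppose that such an algorithm exists. By (1.6), there is a scalar model with $B>\rho T$.

The function in (1.4) is jointly continuous in $w$ and the $\mu_i$. This includes the endpoints $\mu_i=\pm1$, because $\mathbb E|\zeta_i|=\sigma_i$. By (1.5), we may therefore assume that the $\mu_i$ are dyadic rationals in $(-1,1)$. Choose $\epsilon,\chi\in(0,1)$ such that

$$\sqrt{B-\chi^2\bar s^2}-\epsilon>\sqrt\rho\,\big(\sqrt T+\epsilon\big). \tag{5.6}$$

Given $\Delta n$ clauses, build the instance of Proposition 5.5 and run the algorithm. Suppose that the clauses are planted. With probability at least $1/4$, (5.2) and (5.3) hold and the output $x$ is $\rho$-approximate.

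If $|e^\top x|\le\chi\|x\|$, then $\|x+\bar se\|^2\ge(1-\chi^2)\bar s^2$. Together with (5.2) and (5.3), this would contradict (5.6). Hence, with probability at least $1/4$,

$$|e^\top x|>\chi\|x\|. \tag{5.7}$$

We turn this correlation into a test. Let $v_j$ be the projection of $\chi\sqrt n\,x_j/(2\|x\|)$ onto $[-1,1]$, with $v=0$ if $x=0$. Projecting a number $t$ changes it by at most $t^2$. So (5.7) implies

$$\frac1n|v^\top x^\circ|\ge\frac{\chi^2}2-\frac{\chi^2}4=\frac{\chi^2}4 .$$

Take $n$ fresh clauses, and average over them the product of $b_Sv_{j_S}$ for the three sets $S=\{1\},\{2\},\{1,2\}$. Given $v$, this average has variance at most $1/n$. For uniform clauses its mean is $0$. For planted clauses its mean is

$$(1-\alpha)\big(v^\top x^\circ/n\big)^3+O(1/n),$$

because $\omega_{\{1\}}\omega_{\{2\}}\omega_{\{1,2\}}=1$.

Answer "planted" if the absolute value of the average exceeds $(1-\alpha)\chi^6/128$. This happens with probability $o(1)$ for uniform clauses. For planted clauses it happens with probability at least $1/4-o(1)$, for every $x^\circ$. Repeat the test five times with fresh clauses, and answer "planted" if any repetition does. For large $n$, this procedure uses $O(n)$ clauses and succeeds with probability above $2/3$ in both cases. This contradicts Assumption 5.1. ∎

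**Remark 5.6.** The theorem also holds when $C$ is required to have full column rank, so that $r\le m$ as in Chen & Kelley (2024). Append the block $\epsilon'r^{-1/2}I_r$ below $C$ and append zeros to $F$. This changes $\varphi$ by the arbitrarily small constant $\epsilon'^2$.

**Corollary 5.7.** Under Assumption 5.1, no deterministic polynomial-time algorithm computes $\theta$-subgradients of $V$ for all $C$ and $u$, for any fixed $\theta>1/\kappa$.

*Proof.* The function $\sqrt V$ is $1$-Lipschitz. Taking $d$ of length $\sqrt{V(u)}$ in the direction of $g$ shows that every $\theta$-subgradient satisfies $\|g\|\le4\sqrt{V(u)}$. (If $V(u)=0$, then $V(u+d)=\|d\|^2$ and $g=0$.) With this bound, the proofs of Theorems 4.1 and 4.2 give the ratio $1/\theta+O(\epsilon)$ for linear $F$. For small $\epsilon$, this contradicts Theorem 5.2. ∎

## 6. Conclusion

For robust least squares with box uncertainty, computing the optimal value and computing a good solution have different approximation limits. The limit for the value is $\pi/2$, unless $\mathrm P=\mathrm{NP}$. For linear residuals, a solution with ratio $\kappa+\epsilon$ can be found in polynomial time for every matrix $C$, where $1.2<\kappa<1.296$. Under the conjecture of Feldman, Perkins and Vempala, $\kappa$ is the exact limit. The method extends to nonlinear residuals under a tangential cone condition. For arbitrary residuals, global minimizers of the surrogate $\Psi\circ F$ have ratio at most $41/30$.

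We have not found a closed form for $\kappa$, and we do not know whether Theorem 5.2 follows from $\mathrm P\neq\mathrm{NP}$ alone. The best ratio for arbitrary nonlinear residuals also remains open.
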